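# The Cost of Estimating First and Aggregating Later in Difference-in-Differences with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Callaway and Sant'Anna analyze staggered adoption by estimating a table of group-time treatment effects and then averaging its entries. We determine how far this approach can be improved when untreated trends are linear in $k$ out of $p$ covariates. We assume sub-Gaussian data, $K$ treated cohorts, and $n$ never-treated units that form a non-vanishing share of the sample. We also assume that $p$ exceeds $n$ and a fixed power, greater than two, of $(K+1)k$, and that $H=k\log p$ is small relative to $n$. If trends are parallel only after treatment, a cohort-by-cohort estimator is minimax rate optimal for every convex aggregation. If they are also parallel before treatment, this fails. With equal cohorts of at least two units and total size of order $n$, consider the aggregations that spread their weight widely across cohorts, such as the overall effect. The best error is of order $n^{-1/2}+H/n$ when each is estimated directly. When all are read off one table, the second term is multiplied by $(1+K/H)^{1/4}$. When the table is built cohort by cohort, it is multiplied by $\min\{K,n/H\}^{1/2}$. All three rates are sharp up to constants.

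## 1 Introduction

In a Difference-in-Differences (DiD) design with staggered adoption, each cohort $g$ has its own average treatment effect $ATT(g,t)$ in each period $t$. Callaway and Sant'Anna (2021), henceforth CS, identify these effects under conditional parallel trends and estimate each one by comparing one cohort with untreated units. Event studies, calendar-time effects and overall effects are then weighted averages of the resulting table. With fixed numbers of periods and covariates, averaging efficient cell estimates gives an efficient summary, so this order of operations costs nothing.

In this article, we ask what it costs when there are many covariates. Each cell estimate then carries a small regularization bias. Averaging over cohorts reduces noise but need not reduce this bias. We find how much of the bias is unavoidable in the sparse linear model of Section 2. There, $k$ of $p$ covariates drive each period's untreated outcome, $p$ is large, and there are $K$ cohorts and $n$ never-treated units. Write $H=k\log p$.

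Our first result shows that the answer depends on which of the two parallel trends assumptions of CS is imposed. Under the "never-treated" assumption, the unavoidable bias of every convex aggregate is the weighted average of the biases of its cells. A cohort-by-cohort estimator is therefore rate optimal. Under the "not-yet-treated" assumption, bias can be averaged away across cohorts within a period, but not across periods. With equal cohorts of size at least $H$ and total size of order $n$, the bias of the overall effect falls from $\sqrt K H/n$ to $H/n$. That of an event-study coefficient stays at $\sqrt KH/n$.

Our second result concerns the table itself, under the not-yet-treated assumption and with equal cohorts. We allow the table to be any function of the whole sample, and ask only that widely spread averages of its entries be accurate. The best possible error is then of order
$$
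\frac1{\sqrt n}+\frac Hn\Big(1+\frac KH\Big)^{1/4}.
$$
For example, suppose there are of order $n$ cohorts with two units each. Every such average can be estimated at the root-$n$ rate if and only if $H\lesssim n^{1/2}$. One table can deliver that rate for all of them if and only if $H\lesssim n^{1/3}$. A table built cohort by cohort never does. The last two lower bounds use distributions in which both the linear outcome regressions and the logit propensity scores are correct and sparse.

**Recent Related Literature:** Marcus and Sant'Anna (2021) and Chen, Sant'Anna and Xie (2025) show that pre-treatment parallel trends can reduce asymptotic variance. The latter derive efficiency bounds under both assumptions, for fixed numbers of periods and covariates; see also Deng and Kang (2026). We show that the two assumptions can give different rates. Zimmert (2018) and Chang (2020) study DiD with many covariates, and Ahrens et al. (2025) apply debiased machine learning to each group-time cell. Theorem 2(iii) limits every cell-by-cell procedure of this kind. Bhowal (2026) studies what aggregates of the cells mean, whereas we study how well they can be estimated.

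Our estimators build on the residual balancing of Athey, Imbens and Wager (2018). Their argument gives the bound for one comparison (Lemma A.2). Ben-Michael, Feller and Rothstein (2022) identify a tension between separate and pooled balance for synthetic controls. Our lower bounds use sparse mixtures as in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017); the latter obtain the rate $n^{-1/2}+H/n$ for one regression coefficient. Asking one estimate to serve many functionals is the plug-in problem of Bickel and Ritov (2003). To our knowledge, the rates for general aggregates and the sharp cost of using one table are new.

**Organization of the paper:** Section 2 gives the model. Section 3 treats a summary parameter chosen in advance, and Section 4 treats tables. Section 5 concludes. All proofs are in the Appendix.

## 2 Identification

### 2.1 Setup

There are periods $t=1,\dots,T$ and $K=T-1$ cohorts $g=2,\dots,T$. A unit with $G=g$ is treated from period $g$ onward, and a unit with $G=\infty$ is never treated. We observe $G$, covariates $X\in\mathbb R^p$, which may include a constant, and outcomes $Y_1,\dots,Y_T$. The untreated potential outcome is $Y_t(0)$. There is no anticipation, so $Y_t=Y_t(0)$ for $t<G$. We condition on the group sizes.

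**Assumption 1 (Sampling).** Units are independent, and identically distributed within each group. There are $n$ never-treated units and $n_g\ge1$ units in cohort $g$, with $\sum_{g=2}^T n_g\le\kappa n$.

The constant $\kappa\ge10$ is fixed throughout. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms. For a random variable, $\|Z\|_2=(\mathbb EZ^2)^{1/2}$ and $\|Z\|_{\psi_2}=\inf\{c:\mathbb Ee^{Z^2/c^2}\le2\}$.

### 2.2 The Target Parameters

For $t\ge g$, let $ATT(g,t)=\mathbb E[Y_t-Y_t(0)\mid G=g]$. An *aggregation* is an array of weights $w_{gt}\ge0$ that vanish for $t<g$ and sum to one. It defines
$$
\theta(w)=\sum_{g,t}w_{gt}\,ATT(g,t).
$$
Let $w_{\cdot t}\in\mathbb R^K$ collect the weights in period $t$, and let $\bar w=\sum_tw_{\cdot t}$ collect the total weights of the cohorts. For $c\in\mathbb R^K$, define
$$
\|c\|_*=\Big(\sum_g\frac{c_g^2}{n_g}\Big)^{1/2},\qquad \sigma(w)=\|\bar w\|_*,\qquad \Lambda(w)=\sum_t\|w_{\cdot t}\|_* .
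$$
The Cauchy–Schwarz and triangle inequalities give $(\kappa n)^{-1/2}\le\sigma(w)\le\Lambda(w)$.

### 2.3 Assumptions

**Assumption 2 (Moments).** In every group, $\|v'X\|_{\psi_2}\le\kappa|v|$ and $\|Y_t-Y_s\|_{\psi_2}\le\kappa$ for all $v,s,t$. In the never-treated group, $\Omega=\mathbb E[XX']\succeq I/\kappa$ and $\operatorname{Var}(Y_t-Y_s\mid X)\le\kappa^2$.

**Assumption 3 (Sparse Trends).** There are vectors $\beta_1,\dots,\beta_T$, each with at most $k$ nonzero entries and norm at most one, such that $\mathbb E[Y_t-Y_s\mid X,G=\infty]=X'(\beta_t-\beta_s)$.

**Assumption 4 (Conditional Parallel Trends).** For each cohort $g$,
$$
\mathbb E[Y_t(0)-Y_{t-1}(0)\mid X,G=g]=X'(\beta_t-\beta_{t-1}),
$$
either (a) for all $t\ge g$, or (b) for all $t\ge2$.

Version (a) is the never-treated assumption of CS. Version (b) is their not-yet-treated assumption when the groups have a common covariate support. To see this, apply their assumption to cohort 2 with two consecutive not-yet-treated groups. Chen, Sant'Anna and Xie (2025) call the two versions PT-Post and PT-All. As in CS, serial dependence is unrestricted.

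Let $\mathcal M^{nev}\supset\mathcal M^{ny}$ be the models defined by Assumptions 1–3 together with 4(a) and 4(b), respectively. Put $\delta_t=\beta_t-\beta_1$ and $Z_t=Y_t-Y_1-X'\delta_t$. Summing Assumption 4 over periods gives
$$
ATT(g,t)=\begin{cases}\mathbb E[Z_t-Z_{g-1}\mid G=g]&\text{in }\mathcal M^{nev},\\ \mathbb E[Z_t\mid G=g]&\text{in }\mathcal M^{ny}.\end{cases}\tag{2.1}
$$

**Assumption 5 (Many Covariates).** For a fixed $\nu\in(0,1/2)$, we have $p\ge n$, $Tk\le p^\nu$, and $H=k\log p\le c_0n$. Here $c_0>0$ is a sufficiently small constant depending on $(\kappa,\nu)$.

The constants hidden in $\lesssim$ and $\asymp$ depend only on $(\kappa,\nu)$. In particular, they do not depend on $T$, the cohort sizes or the weights.

## 3 Estimating a Given Summary Parameter

### 3.1 The Estimators

Let $\mathbf X$ be the $n\times p$ covariate matrix of the never-treated group, and let $\bar X_g$ be the covariate mean of cohort $g$. For $t\ge2$, run the lasso of $Y_t-Y_1$ on $X$ in the never-treated group, with penalty $C_0\sqrt{\log p/n}$. Let $\hat\delta_t$ be a closest point to the result among the $2k$-sparse vectors of norm at most two, and let $\hat\delta_1=0$. The tuning constants $C_0,\dots,C_3$ are sufficiently large and depend only on $\kappa$.

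Let $r_t\in\mathbb R^n$ collect the residuals $Y_t-Y_1-X'\hat\delta_t$ of the never-treated units. Let $U_{gt}$ be the mean of the same residual in cohort $g$. For nonnegative $c\in\mathbb R^K$, define balancing weights
$$
\gamma(c)\in\arg\min\Big\{\big|\textstyle\sum_gc_g\bar X_g-\mathbf X'\gamma\big|_\infty:\ |\gamma|\le C_1|c|_1/\sqrt n\Big\}.
$$
If $n_g\ge H$, let $\gamma_g$ be $\gamma(c)$ with $c$ the indicator of cohort $g$. Otherwise let $\gamma_g=0$. Our two estimators are
$$
\widehat{ATT}(g,t)=(U_{gt}-U_{g,g-1})-\gamma_g'(r_t-r_{g-1}),\tag{3.1}
$$
$$
\hat\theta^{pool}(w)=\sum_t\Big(\sum_gw_{gt}U_{gt}-\gamma(w_{\cdot t})'r_t\Big).\tag{3.2}
$$
Estimator (3.1) has the form of the doubly robust estimator of CS, with balancing weights in place of propensity score weights. It uses one weight vector per cohort. Estimator (3.2) uses a common base period and one weight vector per period.

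### 3.2 Minimax Rates

Let $\mathcal R^{nev}(w)=\inf_{\hat\theta}\sup_{\mathcal M^{nev}}\|\hat\theta-\theta(w)\|_2$, where the infimum is over all estimators. Define $\mathcal R^{ny}(w)$ in the same way.

**Theorem 1.** *Let Assumptions 1–3 and 5 hold, and let $w$ be any aggregation.*

*(i) Under Assumption 4(a),*
$$
\mathcal R^{nev}(w)\asymp\sigma(w)+\frac H{\sqrt n}\sum_g\frac{\bar w_g}{\sqrt{\max\{n_g,H\}}},
$$
*and the $w$-average of (3.1) attains this rate.*

*(ii) Under Assumption 4(b), estimator (3.2) attains*
$$
\mathcal R^{ny}(w)\lesssim\sigma(w)+\frac H{\sqrt n}\Lambda(w).
$$
*The reverse inequality holds if $\min_gn_g\ge KH$.*

The base period explains the difference. Under 4(a), each cohort must be compared with its own last untreated period. Each of these periods can have its own undetectable set of relevant covariates, and the resulting biases can all have the same sign. Under 4(b), the cohorts can share a base period, and it suffices to balance their weighted average in each period.

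### 3.3 Which summaries benefit from parallel pre-trends?

We say that cohorts are *equal* if $n_g=m$ for all $g$ and $Km\ge n/\kappa$. CS propose the following summaries, among others:

- the event-study coefficient $\theta_{es}(e)$, which averages the cells with $t-g=e$;
- the window effect $\theta^{O,bal}_{es}(e)$, which averages the cells with $t-g\le e$ and $g+e\le T$;
- the calendar-time effect $\theta_c(T)$, which averages the cells in period $T$;
- the overall effects $\theta^O_W$, which averages all cells, and $\theta^O_{sel}$, which has weights $1/\{K(T-g+1)\}$.

**Corollary 1.** *Let Assumptions 1–3 and 5 hold, with equal cohorts of size $m\ge H$, and let $0\le e\le K/2$. The minimax risk is of order $n^{-1/2}$ plus the following term.*

| Parameter | Assumption 4(a) | Assumption 4(b) |
|---|---|---|
| $\theta_{es}(e)$ | $\sqrt K\,H/n$ | $\sqrt K\,H/n$ |
| $\theta_{es}^{O,bal}(e)$ | $\sqrt K\,H/n$ | $\sqrt{K/(e+1)}\;H/n$ |
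| $\theta_c(T),\ \theta^O_W,\ \theta^O_{sel}$ | $\sqrt K\,H/n$ | $H/n$ |

In this setting, suppose that $\sqrt{n/K}\ll H\lesssim\sqrt n$. The overall effect can then be estimated at the root-$n$ rate under 4(b), but not under 4(a). An event-study coefficient cannot be estimated at that rate under either assumption.

**Remark 1.** The lower bounds in this section use different relevant covariates in different periods. We do not claim them for the smaller model in which all $\beta_t$ share one support. The lower bounds of the next section hold in that smaller model too.

## 4 Estimating First and Aggregating Later

Estimator (3.2) depends nonlinearly on $w$, so it does not come from a table. We now ask whether some better table could replace it.

A *table* is any collection of estimators $\widetilde{ATT}(g,t)$, $t\ge g$. It is *cohortwise* if entry $(g,t)$ uses only the data of cohort $g$ and of the units untreated at $t$. The outcome regression, weighting and doubly robust estimators of CS are cohortwise, with either comparison group. They remain so with any base period and any first-step learner fitted on those units.

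With equal cohorts, call an aggregation *broad* if it belongs to
$$
\mathcal W=\Big\{w:\ \sum_t|w_{\cdot t}|\le3/\sqrt K\Big\}.
$$
This class contains the weights of $\theta_c(T)$, $\theta_W^O$ and $\theta^O_{sel}$. The risk of a table is
$$
\sup_{w\in\mathcal W}\ \sup_{\mathcal M^{ny}}\ \Big\|\sum_{g,t}w_{gt}\widetilde{ATT}(g,t)-\theta(w)\Big\|_2 .
$$
Let $\mathcal R^{table}$ and $\mathcal R^{cohort}$ be its infima over all tables and over cohortwise tables. The supremum over $w$ lies outside the expectation, so there is no charge for multiple comparisons. The individual entries are not required to be accurate.

**Theorem 2.** *Let Assumptions 1–3, 4(b) and 5 hold, with equal cohorts of size $m\ge2$. Then*
$$
\begin{aligned}
&(i)&\sup_{w\in\mathcal W}\mathcal R^{ny}(w)&\asymp\frac1{\sqrt n}+\frac Hn,\\
&(ii)&\mathcal R^{table}&\asymp\frac1{\sqrt n}+\frac Hn\Big(1+\frac KH\Big)^{1/4},\\
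&(iii)&\mathcal R^{cohort}&\asymp\frac1{\sqrt n}+\frac Hn\min\Big\{K,\frac nH\Big\}^{1/2}.
\end{aligned}
$$
*The lower bound in (ii) needs only averages of the period-$T$ effects with all weights in $[1/(3K),3/K]$. The lower bound in (iii) needs only $\theta_c(T)$.*

As $n\to\infty$, the root-$n$ rate is therefore attainable in the three cases if and only if, respectively,
$$
H\lesssim\sqrt n,\qquad H\lesssim\min\{\sqrt n,(n^2/K)^{1/3}\},\qquad H\lesssim\sqrt{n/K}.
$$
The third condition is stricter than the first whenever $K\to\infty$. The second is stricter than the first only when $K\gg\sqrt n$.

The fourth root has the following source. Shift each cohort's covariate mean by $\pm a$ in one unknown sparse direction. The $K$ rescaled cohort means then resemble a sample with a sparse principal component of strength $ma^2$. The detection threshold for such a component is $\sqrt{H/K}$ (Berthet and Rigollet, 2013). A researcher whose weights follow the signs can find the direction by pooling cohorts. The author of a table does not know which signs will be used.

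The following table attains the rate in (ii). Let $\mathcal V$ be the set of $4k$-sparse unit vectors, let $\|M\|_{\mathcal V}=\sup_{v\in\mathcal V}|Mv|$, and let $\lambda=H+\sqrt{KH}$. For a matrix $M$, let $M_J$ be $M$ with the columns outside $J$ set to zero.

**Algorithm 1.**

1. Let $\hat A$ be the $K\times p$ matrix with rows $\sqrt m\,\bar X_g'$. Split each cohort into two nearly equal halves, and form $\hat A^{(1)},\hat A^{(2)}$ from $\sqrt m$ times the half-sample means. Put $\hat Q(v)=(\hat A^{(1)}v)'(\hat A^{(2)}v)$.
2. Start from $J=\emptyset$. While some $v\in\mathcal V$ supported outside $J$ has $\hat Q(v)>3C_2\lambda$, add the support of $v$ to $J$.
3. Choose a $K\times n$ matrix $\Gamma$ to minimize $\|\Gamma\mathbf X-\hat A_J\|_{\mathcal V}$ subject to $\|\Gamma\|_{op}\le C_3$.
4. Report $\widetilde{ATT}(g,t)=U_{gt}-m^{-1/2}(\Gamma r_t)_g$.

**Remark 2.** Estimators (3.1) and (3.2) need only convex programs and sorting. Algorithm 1 searches over sparse supports. It shows that the lower bound is sharp, and we do not claim that it is computationally efficient. All three procedures use $k$ and $\kappa$.

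**Remark 3.** Assumption 2 takes the place of the uniform overlap condition of CS. In our lower bounds, covariates are Gaussian with identity covariance, and the density ratio of each cohort to the never-treated group has second moment at most $e^{1/4}$. The generalized propensity scores are exactly logistic. In Theorems 1(i) and 2 each has at most $k$ nonzero slopes, so knowing that a sparse logit model is correct does not improve those rates.

## 5 Conclusion

In the sparse model studied here, the cohort-by-cohort approach of CS is rate optimal for every convex aggregate under their never-treated assumption. Under their not-yet-treated assumption, it can inflate the bias of broad averages by a factor of $\sqrt K$. Sharing information across cohorts removes this loss when $K\lesssim H$. Beyond that point a factor of $(K/H)^{1/4}$ remains for every table, although estimators tailored to the weights avoid it.

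## Appendix A: Proofs of Main Results

We begin with concentration bounds and three auxiliary lemmas. Write $\mu_g=\mathbb E[X\mid G=g]$, so that $|\mu_g|\lesssim1$, and $\hat\Omega=\mathbf X'\mathbf X/n$. By Assumption 5, a small $c_0$ forces $n$ and $p$ to be large.

"With high probability" (w.h.p.) means with probability $1-O(p^{-8})$. By the Cauchy–Schwarz inequality, a variable with $L^4$ norm $O(p)$ that is bounded by $x$ w.h.p. has $L^2$ norm at most $x+O(1/p)$.

We use two standard consequences of Bernstein's and Hoeffding's inequalities and $1/4$-nets (Vershynin, 2018, Sections 2.6–2.8 and 4.4). Let $F_1,F_2$ be fixed subspaces and let $y=\dim F_1+\dim F_2+x$. The suprema below are over unit vectors $u\in F_1$ and $v\in F_2$. If $(V_i,W_i)$, $i\le l$, are independent pairs of vectors with bounded sub-Gaussian norms, then with probability at least $1-2e^{-x}$,
$$
\sup\Big|\sum_{i\le l}u'(V_iW_i'-\mathbb EV_iW_i')v\Big|\lesssim\sqrt{ly}+y.\tag{A.1}
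$$
If a matrix $N$ has independent centered rows with bounded sub-Gaussian norms, then with the same probability,
$$
\sup|u'Nv|\lesssim\sqrt y.\tag{A.2}
$$
There are at most $e^{4H}$ supports of size $4k$, so taking $x\asymp H$ makes these bounds uniform over such supports w.h.p.

Let $\Delta_t=\delta_t-\hat\delta_t$. Let $\varepsilon_t\in\mathbb R^n$ collect the values of $Z_t$ in the never-treated group, and let $\bar Z_{gt}$ be the mean of $Z_t$ in cohort $g$. Then
$$
r_t=\mathbf X\Delta_t+\varepsilon_t,\qquad U_{gt}=\bar Z_{gt}+\bar X_g'\Delta_t.\tag{A.3}
$$
Given all covariates, the entries of $\varepsilon_t$ are independent, with mean zero and variance at most $\kappa^2$.

**Lemma A.1.** *Each $\Delta_t$ is $4k$-sparse with $|\Delta_t|\le4$, and $|\Delta_t|\lesssim\sqrt{H/n}$ w.h.p.*

**Proof of Lemma A.1:** The first two claims hold by construction. By (A.1), w.h.p.
$$
|\mathbf X'\varepsilon_t/n|_\infty\lesssim\sqrt{\log p/n},\qquad\sup_{u,v\in\mathcal V}|u'(\hat\Omega-\Omega)v|\lesssim\sqrt{H/n}.
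$$
Suppose $|v|_1\le4\sqrt{2k}|v|$. Sorting its entries by magnitude into blocks of size $4k$ writes $v$ as a sum of sparse vectors whose norms total at most $|v|+|v|_1/\sqrt{4k}\le4|v|$. For small $c_0$, it follows that $v'\hat\Omega v\ge|v|^2/(2\kappa)$.

Under this restricted eigenvalue condition, the lasso with penalty $\ell\ge2|\mathbf X'\varepsilon_t/n|_\infty$ has Euclidean error at most $6\kappa\sqrt{2k}\,\ell$ (Wainwright, 2019, Theorem 7.13). Projection onto a set containing $\delta_t$ at most doubles the error. $\square$

**Lemma A.2.** *For fixed nonnegative $c\in\mathbb R^K$ and every $t$,*
$$
\Big\|\sum_gc_g(U_{gt}-\bar Z_{gt})-\gamma(c)'r_t\Big\|_2\lesssim\frac{|c|_1}{\sqrt n}+\frac H{\sqrt n}\|c\|_*.
$$

**Proof of Lemma A.2:** By scaling, take $|c|_1=1$, so that $\|c\|_*\gtrsim n^{-1/2}$. Let $\mu=\sum_gc_g\mu_g$ and $\gamma^\circ=\mathbf X\Omega^{-1}\mu/n$. By (A.1), w.h.p. $\gamma^\circ$ is feasible and $|\mathbf X'\gamma^\circ-\mu|_\infty\lesssim\sqrt{\log p/n}$. Hoeffding's inequality gives $|\sum_gc_g\bar X_g-\mu|_\infty\lesssim\sqrt{\log p}\,\|c\|_*$ w.h.p.

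The minimized imbalance $d=\sum_gc_g\bar X_g-\mathbf X'\gamma(c)$ therefore satisfies $|d|_\infty\lesssim\sqrt{\log p}\,\|c\|_*$ w.h.p. By (A.3), the variable in the lemma equals $d'\Delta_t-\gamma(c)'\varepsilon_t$. The first term has $L^4$ norm $O(p)$, and w.h.p.
$$
|d'\Delta_t|\le|d|_\infty\sqrt{4k}\,|\Delta_t|\lesssim H\|c\|_*/\sqrt n.
$$
The second has $L^2$ norm $O(n^{-1/2})$ because $\gamma(c)$ depends only on covariates. $\square$

**The distributions used in the lower bounds.** Under $P_0$, every unit has $X\sim N(0,I)$ and independent standard normal outcomes. All $\beta_t$ and all treatment effects are zero.

Fix $\eta>0$ with $3\eta^2=1/2-\nu$, so that $\eta<1/2$, and put $b^2=\eta^2H/\{(1+\kappa)n\}$. Declare either all periods or only period $T$ to be *active*, and let $B\in\{T,1\}$ be the number of active periods. Give each active period its own block of coordinates, made of $k$ bins of size $q=\lfloor p/(Bk)\rfloor$. Choose one coordinate uniformly and independently from each bin. Let $v_t$ be the unit vector equal to $k^{-1/2}$ on the chosen coordinates of block $t$.

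For each active $t$, fix a set $\mathcal G_t$ of treated cohorts and numbers $a_{gt}$, $g\in\mathcal G_t$, with $\sum_ta_{gt}^2\le1$ for every $g$. Define $P_{v,a}$ as follows.

- Set $\beta_t=bv_t$ for active $t$, and $\beta_t=0$ otherwise.
- In cohort $g$, let $X\sim N(\mu_g,I)$ with $\mu_g=\eta\sum_{t:\,g\in\mathcal G_t}a_{gt}v_t$. In the never-treated group, let $X\sim N(0,I)$.
- Let the $\xi_t$ be independent standard normal variables. Set $Y_t=\xi_t$ if $t$ is inactive or $G\in\mathcal G_t$. Otherwise set $Y_t=X'\beta_t+\sqrt{1-b^2}\,\xi_t$.
- In cohort $g$, for $t\ge g$, set $Y_t(0)=Y_{g-1}+X'(\beta_t-\beta_{g-1})$.

This law belongs to $\mathcal M^{nev}$. The blocks are disjoint, so every observed outcome has mean zero. Hence
$$
ATT(g,t)=-\mu_g'(\beta_t-\beta_{g-1}).\tag{A.4}
$$
If $\mathcal G_t=\{g:g\le t\}$, then $\mathbb E[Y_t\mid X,G=g]=X'\beta_t$ for $t<g$. In that case the law belongs to $\mathcal M^{ny}$, and $ATT(g,t)=-\eta b\,a_{gt}$ for active $t$.

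**Lemma A.3.** *Let $L$ and $\tilde L$ be the likelihood ratios of the sample under $P_{v,a}$ and $P_{\tilde v,\tilde a}$ with respect to $P_0$, and let $\rho_t=v_t'\tilde v_t$. Then*
$$
\mathbb E_0[L\tilde L]\le\prod_{t\text{ active}}\exp\Big\{\eta^2\rho_t\Big(2H+\sum_{g\in\mathcal G_t}n_ga_{gt}\tilde a_{gt}\Big)\Big\}.\tag{A.5}
$$
*The same bound holds for a subset of the groups, with the sum restricted to that subset. If $\tilde v$ is an independent copy of $v$, then $\zeta_B=\mathbb E[\mathbf 1\{\rho_t>0\}e^{3\eta^2H\rho_t}]$ satisfies*
$$
\max\{T\zeta_T,\ T^2\zeta_1\}\le10^{-4}.\tag{A.6}
$$

**Proof of Lemma A.3:** The likelihood ratio factors over units and over the pairs (block $t$ of $X$, $Y_t$). A unit in cohort $g\in\mathcal G_t$ has a Gaussian mean shift and contributes $\exp(\eta^2a_{gt}\tilde a_{gt}\rho_t)$ to $\mathbb E_0[L\tilde L]$.

For any other unit, Mehler's formula gives the factor $\sum_{j\ge0}b^jh_j(X'v_t)h_j(Y_t)$, where the $h_j$ are the orthonormal Hermite polynomials. Such a unit contributes $\sum_j(b^2\rho_t)^j\le e^{2b^2\rho_t}$. There are at most $(1+\kappa)n$ such units, which proves (A.5).

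Next, $k\rho_t$ is binomial with parameters $(k,1/q)$, and $q\ge p/(2Bk)$. Therefore
$$
\zeta_B\le(1+p^{3\eta^2}/q)^k-1\le4Bk^2p^{3\eta^2-1}.
$$
Both quantities in (A.6) are thus at most $4p^{\nu-1/2}$, which is below $10^{-4}$ for small $c_0$. $\square$

We also use the following comparison. Suppose that $\theta=0$ under a law $P$ and that $\theta=\theta_1$ under every component of a mixture $Q$, with $\chi^2(Q,P)\le1$. An estimator with risk at most $R$ under all these laws satisfies
$$
|\theta_1|\le|\mathbb E_Q(\hat\theta-\theta_1)|+|\mathbb E_Q\hat\theta|\le R+\sqrt2R.\tag{A.7}
$$

**Proof of Theorem 1:**

**Part 1: Upper bounds.** Cohorts are independent, so $\sum w_{gt}\bar Z_{gt}$ and $\sum w_{gt}(\bar Z_{gt}-\bar Z_{g,g-1})$ have standard deviation $O(\sigma(w))$. By (2.1), they are unbiased for $\theta(w)$ in $\mathcal M^{ny}$ and $\mathcal M^{nev}$, respectively.

For (ii), apply Lemma A.2 with $c=w_{\cdot t}$ and sum over $t$. This adds $O(n^{-1/2}+H\Lambda(w)/\sqrt n)$, and $n^{-1/2}\lesssim\sigma(w)$.

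For (i), consider the difference between (3.1) and $\bar Z_{gt}-\bar Z_{g,g-1}$. If $n_g\ge H$, Lemma A.2 at periods $t$ and $g-1$ bounds its $L^2$ norm by $O(n^{-1/2}+H/\sqrt{nn_g})$. If $n_g<H$, the difference is $\bar X_g'(\Delta_t-\Delta_{g-1})$. Its two factors are independent, so its $L^2$ norm is $O(\sqrt{H/n})$ by Lemma A.1. Averaging with weights $w$ gives the bound.

**Part 2: The lower bound $\sigma(w)$.** Let $X\sim N(0,I)$ and $Y_t(0)=0$ in every group. In cohort $g$, let $Y_t=\tau_g+\xi$ for all $t\ge g$, with one independent standard normal $\xi$ per unit. Compare $\tau_g=0$ with $\tau_g=\bar w_g/\{2n_g\sigma(w)\}$. Both laws lie in $\mathcal M^{ny}$. Their $\chi^2$ divergence is $e^{1/4}-1$, and their values of $\theta(w)$ differ by $\sigma(w)/2$. Now apply (A.7).

**Part 3: The bias terms.** Make all periods active, and suppose that $\sum_{g\in\mathcal G_t}n_ga_{gt}^2\le H$ for every $t$. Let $Q$ be the mixture of $P_{v,a}$ over $v$. Lemma A.3 gives $\chi^2(Q,P_0)\le(1+\zeta_T)^T-1\le1$.

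For (i), take $\mathcal G_{g-1}=\{g\}$, $\mathcal G_T=\emptyset$ and $a_{g,g-1}^2=H/\max\{n_g,H\}$. By (A.4), $\theta(w)=\eta b\sum_g\bar w_ga_{g,g-1}$ for every $v$. Thus (A.7) gives the claim.

For (ii), take $\mathcal G_t=\{g:g\le t\}$. Then (A.7) gives
$$
\mathcal R^{ny}(w)\gtrsim\sqrt{\frac Hn}\sum_{g,t}w_{gt}a_{gt}\quad\text{if}\quad\max_t\sum_gn_ga_{gt}^2\le H,\quad\max_g\sum_ta_{gt}^2\le1.\tag{A.8}
$$
Choose $a_{gt}=\sqrt H\,w_{gt}/(n_g\|w_{\cdot t}\|_*)$, with $0/0=0$. The first constraint holds, and it implies the second when $n_g\ge KH$. Finally, $\sum w_{gt}a_{gt}=\sqrt H\Lambda(w)$. $\square$

**Proof of Corollary 1:** In every case $\bar w_g\le2/K$, so $\sigma(w)\asymp n^{-1/2}$. The rates under 4(a) follow from Theorem 1(i).

Set $d=1$, $e+1$ and $K$ in the three rows. The support of $w$ has at most $d$ cells in any cohort and in any period. Taking $a_{gt}=\sqrt{H/(md)}$ on that support in (A.8) gives the lower bound $H/\sqrt{nmd}$.

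By Theorem 1(ii), it remains to check that $\sum_t|w_{\cdot t}|\le3/\sqrt d$. The sum equals $1$ for $\theta_{es}(e)$ and $K^{-1/2}$ for $\theta_c(T)$. It is at most $K/\{(K-e)\sqrt{e+1}\}$ for the window effect, and at most $2\sqrt K/(K+1)$ for $\theta^O_W$. For $\theta^O_{sel}$ it equals
$$
\frac1K\sum_{i=1}^K\Big(\sum_{j=i}^Kj^{-2}\Big)^{1/2}\le\frac1K\sum_{i=1}^K\sqrt{2/i}\le\frac{2\sqrt2}{\sqrt K}.\qquad\square
$$

**Proof of Theorem 2:** For $w\in\mathcal W$, we have $\sigma(w)\asymp\Lambda(w)\asymp n^{-1/2}$. Theorem 1 gives the upper bound in (i). It also gives the upper bound in (iii), because (3.1) is cohortwise. Part 2 of its proof gives the lower bound $n^{-1/2}$ in all three cases.

In Parts 1–3 below, only period $T$ is active and $\mathcal G_T$ contains every cohort.

**Part 1: Lower bound in (i).** Take $a_{gT}=\sqrt{H/(Km)}\le1$. The mixture over $v$ has $\chi^2\le\zeta_1$, and $|\theta_c(T)|\asymp H/n$ under each component. Apply (A.7).

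**Part 2: Lower bound in (ii).** If $K<H$, Part 1 suffices. Suppose $K\ge H$. Let $s\in\{-1,1\}^K$ be uniform and independent of $v$. Take $a_{gT}=s_ga$, where $ma^2=\sqrt{H/K}$. Then $ATT(g,T)=-\alpha s_g$, with
$$
\alpha=\eta ab\asymp H^{3/4}K^{1/4}/n.
$$
Let $(\tilde s,\tilde v)$ be an independent copy of $(s,v)$, and write $\rho=\rho_T$. Averaging (A.5) over the signs gives
$$
\mathbb E_{s,\tilde s}\mathbb E_0[L\tilde L]\le e^{2\eta^2H\rho}\cosh^K\big(\eta^2\rho\sqrt{H/K}\big)\le e^{3\eta^2H\rho}.
$$
Hence the mixture $Q$ over $(s,v)$ has $\chi^2(Q,P_0)\le\zeta_1$.

Closeness of $Q$ and $P_0$ is not enough here, because the unfavorable aggregation depends on $s$. We also control the second moments of $s$ given the data, in the spirit of the non-reconstruction arguments of Banks et al. (2018). Define the $K\times K$ matrix $D=\mathbb E_{s,v}[ss'(L-1)]$, which is a function of the data. When $\rho=0$, (A.5) gives $\mathbb E_0[L\tilde L]\le1$ for all signs. Therefore
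$$
\mathbb E_0\|D\|_F^2=\mathbb E\big[(s'\tilde s)^2(\mathbb E_0[L\tilde L]-1)\big]\le K^2\zeta_1\le1.\tag{A.9}
$$

Suppose that a table has risk $R\le\alpha/200$, and let $z=K^{-1}(\widetilde{ATT}(g,T))_g$. For any sign vector $s$, define period-$T$ weights
$$
w^\pm_g=\frac{2\pm s_g}{Kc_\pm},\qquad c_\pm=\frac1K\sum_g(2\pm s_g).
$$
These weights lie in $[1/(3K),3/K]$, so they are broad. Moreover, $s/K=(c_+w^+-c_-w^-)/2$ and $c_++c_-=4$. Thus $s'z$ estimates $K^{-1}\sum_gs_gATT(g,T)$ with risk at most $2R$, under every law in the model.

Under $P_0$ this target is zero. Averaging over $s$ gives $\mathbb E_0|z|^2\le4R^2$. The event $\mathcal E=\{|z|\le\alpha/10\}$ therefore has $P_0(\mathcal E^c)\le0.01$, and so $Q(\mathcal E^c)\le0.02$.

Now consider the joint law of $(s,v)$ and the data. Since $\mathbb E[ss']=I$, (A.9) gives
$$
\mathbb E[(s'z)^2\mathbf 1_{\mathcal E}]=\mathbb E_0[\mathbf 1_{\mathcal E}\,z'(I+D)z]\le2\alpha^2/100.
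$$
It follows that $\Pr(|s'z|\ge\alpha/2)\le0.02+0.08=0.1$. But given $(s,v)$, the target of $s'z$ is $-\alpha$. Hence $\Pr(|s'z|<\alpha/2)\le16R^2/\alpha^2<0.01$, a contradiction. We conclude that $R>\alpha/200$.

**Part 3: Lower bound in (iii).** Take $a_{gT}=a=\sqrt{H/\max\{m,H\}}$, and let $Q$ be the mixture over $v$. Under each component, $\theta_c(T)=-\eta ab$. Let $S_g$ denote the data of group $g$. By Lemma A.3, the marginal laws of $(S_g,S_\infty)$ under $Q$ and $P_0$ have $\chi^2$ divergence at most $\zeta_1$.

Only the never-treated are untreated at $T$, so a cohortwise table estimates $\theta_c(T)$ by a sum $\hat\theta=\sum_gf_g(S_g,S_\infty)$. Suppose its risk is $R<\infty$. Under $P_0$, the summands are independent given $S_\infty$, so each has finite conditional variance. Put
$$
\phi_1=\mathbb E_0[\hat\theta\mid S_\infty],\qquad\phi_g=f_g-\mathbb E_0[f_g\mid S_\infty],\quad g=2,\dots,T.
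$$
These $T$ variables are orthogonal under $P_0$ and sum to $\hat\theta$. Thus $\sum_j\mathbb E_0\phi_j^2\le R^2$. Each depends on $S_\infty$ and at most one cohort, so
$$
|\mathbb E_Q\hat\theta-\mathbb E_0\hat\theta|\le\sqrt{\zeta_1}\sum_j(\mathbb E_0\phi_j^2)^{1/2}\le\sqrt{T\zeta_1}\,R\le R.
$$
The bias under each of $P_0$ and $Q$ is at most $R$. Hence $3R\ge\eta ab\asymp(H/n)\min\{K,n/H\}^{1/2}$.

**Part 4: Upper bound in (ii).** Let $A$ have rows $\sqrt m\,\mu_g'$, so that $\|A\|_F^2\lesssim n$. Write $\hat A=A+N$ and $\hat A^{(j)}=A+N^{(j)}$. Each noise matrix has independent centered rows with bounded sub-Gaussian norms, and $N^{(1)}$ is independent of $N^{(2)}$.

*Step 1: the selected set.* We have
$$
\hat Q(v)-|Av|^2=(Av)'(N^{(1)}+N^{(2)})v+(N^{(1)}v)'(N^{(2)}v).
$$
For each support of size $4k$, apply (A.2) with $F_2$ the corresponding coordinate subspace and $F_1=AF_2$. This bounds the first term by $O(|Av|\sqrt H)$. By (A.1), the second term is $O(\lambda)$. Thus, w.h.p.,
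$$
\big|\hat Q(v)-|Av|^2\big|\le\tfrac12|Av|^2+C_2\lambda\qquad\text{for all }v\in\mathcal V.
$$
On this event every selected $v$ has $|Av|^2>\lambda$, so its support carries at least $\lambda$ of $\|A\|_F^2$. The selected supports are disjoint. Together with the stopping rule, this gives
$$
|J|\lesssim kn/\lambda,\qquad\|A_{J^c}\|_{\mathcal V}^2\le8C_2\lambda.\tag{A.10}
$$

*Step 2: the size of $\hat A_J$.* By (A.2) and a union bound, w.h.p. $\|N_I\|_{op}^2\lesssim K+|I|\log p$ for all nonempty column sets $I$. We apply this to $I=J$ and to single columns. Since $K\lesssim n$, $|J|\log p\lesssim n$ and $kK\le\lambda^2$, we obtain
$$
\|\hat A_J\|_{op}^2\lesssim n,\qquad\|\hat A_J\|_F^2\lesssim n+|J|(K+\log p)\lesssim n\lambda.\tag{A.11}
$$

*Step 3: the balancing matrix.* Condition on the treated cohorts, on the event that (A.10) and (A.11) hold. The matrix $M=\hat A_J\Omega^{-1}$ is then fixed and satisfies the same bounds as in (A.11). Let $\Gamma^\circ=M\mathbf X'/n$. The row space of $M$ has dimension at most $K\lesssim n$. By (A.1), w.h.p.
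$$
\|\Gamma^\circ\|_{op}^2=\|M\hat\Omega M'\|_{op}/n\lesssim1,
$$
so $\Gamma^\circ$ is feasible. Its imbalance is $\Gamma^\circ\mathbf X-\hat A_J=M(\hat\Omega-\Omega)$.

Let $d_1\ge d_2\ge\cdots$ be the singular values of $M$. Divide the right singular vectors into consecutive groups of size $h=\lceil H\rceil$, the last possibly smaller. Let $\Pi_0,\Pi_1,\dots$ be the projections onto their spans. By (A.1) and a union bound, w.h.p. $|\Pi_j(\hat\Omega-\Omega)v|^2\lesssim H/n$ for all $j$ and all $v\in\mathcal V$. Therefore
$$
\|M(\hat\Omega-\Omega)\|_{\mathcal V}^2\lesssim\frac Hn\sum_{j\ge0}d_{jh+1}^2\le\frac Hn\Big(d_1^2+\frac{\|M\|_F^2}h\Big)\lesssim\lambda.
$$
The minimizer thus satisfies, w.h.p.,
$$
\|\Gamma\mathbf X-\hat A_J\|_{\mathcal V}\lesssim\sqrt\lambda.\tag{A.12}
$$

*Step 4: the error.* Fix $t$ and a unit vector $u\in\mathbb R^K$ supported on $\{g\le t\}$. By (A.3),
$$
\sqrt m\sum_gu_g\big(\widetilde{ATT}(g,t)-\bar Z_{gt}\big)=u'(\hat A_J-\Gamma\mathbf X)\Delta_t+u'A_{J^c}\Delta_t+u'N_{J^c}\Delta_t-u'\Gamma\varepsilon_t.
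$$
The first two terms are $O(\sqrt\lambda|\Delta_t|)$ w.h.p., by (A.12) and (A.10). Whatever set $J$ was selected, the third is at most $|N'u|_\infty|\Delta_t|_1$ in absolute value, which is $O(\sqrt H|\Delta_t|)$ w.h.p.

These three terms sum to $u'(\hat A-\Gamma\mathbf X)\Delta_t$, whose $L^4$ norm is $O(p)$. By Lemma A.1, its $L^2$ norm is $O(\sqrt{\lambda H/n})$. The last term has $L^2$ norm $O(1)$, because $\Gamma$ depends only on covariates and $\|\Gamma\|_{op}\le C_3$.

Take $u=w_{\cdot t}/|w_{\cdot t}|$ in each period with nonzero weight, and sum over periods. The risk for the aggregation $w$ is at most a constant times
$$
\sigma(w)+\Lambda(w)\big(1+\sqrt{\lambda H/n}\big).
$$
For $w\in\mathcal W$ this is $O(n^{-1/2}+\sqrt{\lambda H}/n)$. Since $\sqrt{\lambda H}\asymp H(1+K/H)^{1/4}$, the proof is complete. $\square$
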